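# The Optimal Number of Sensors for 1-Norm Recovery of Very Sparse Sources Under Symmetric I.I.D. Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In two-stage sparse blind source separation, a vector of $m$ sources, $l$ of them nonzero, is estimated from $n$ noiseless mixtures by minimizing the 1-norm. We determine how far the probability of exact recovery can be improved by choosing the distribution of the mixing coefficients, assumed independent, identically distributed, and symmetric. The distribution may depend on the dimensions and need not have any moments. As $m/l\to\infty$, the least number of sensors over all such distributions is $(1+o(1))\,l\log(m/l)/\kappa_l$, uniformly in $l$. The constants $\kappa_l$ are given by a variational formula, with $\kappa_1=1+\log 2$ and $\kappa_l=1/2+1/(4l)+o(1/l)$. Thus, when $l$ and $m/l$ both tend to infinity, no symmetric distribution improves the leading constant of the Gaussian threshold $2l\log(m/l)$. We also show that normalizing the columns can break this barrier. For an explicit symmetric distribution depending on $l$, and for large $l$ and $m/l$, the normalized matrix needs only $1.97\,l\log(m/l)$ sensors.**

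***Index Terms*—Blind source separation (BSS), column normalization, linear programming, lower bound, recoverability, sparse representation.**

## I. Introduction

UNDERDETERMINED blind source separation (BSS) seeks $m$ sources from $n<m$ mixtures. For sparse sources, a standard method first estimates the mixing matrix and then minimizes a 1-norm [2]. Li, Amari, Cichocki, and Guan [1] studied the probability that the second step is exact when the mixing coefficients are independent and uniform. They stated that their analysis extends to zero-mean symmetric distributions [1, Remark 5], and that normalizing the columns has no effect on recoverability [1, Remark 3]. We ask how much can be gained from the choice of distribution, and whether normalization can gain more.

For Gaussian matrices, the threshold for recovering a given vector was found by Donoho and Tanner [3]; see also [4]. It is asymptotic to $2l\log(m/l)$ when the number $l$ of nonzero sources is much smaller than $m$. For proportional dimensions, the Gaussian threshold also holds for independent entries under moment conditions [5], [6], and for matrices satisfying a condition on the row-space projection [7]. These theorems do not cover all sparse or heavy-tailed distributions. Heavy tails can harm the recovery of all sparse vectors [8], even after normalization [9], but this does not exclude a distribution that is better than the Gaussian one. The lower bounds of order $l\log(m/l)$ in [10] and [11] apply to all matrices. However, they assume recovery of every sparse vector or stable recovery, and their constants are not sharp.

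The closest work concerns random polytopes. Dyer, Füredi, and McDiarmid [12], Gatzouras and Giannopoulos [13], and Pafis [14] expressed thresholds for the volume or measure of a random polytope through an averaged Cramér transform. Their results correspond to $l=1$ and one fixed distribution satisfying regularity conditions. Kaibel [15] found the threshold for faces of fixed dimension in random binary polytopes. We use the same transform, but need an estimate that is uniform over all symmetric distributions and all $l$.

We now describe the model. The mixing matrix $A\in R^{n\times m}$, with columns $a_1,\dots,a_m$, is taken as known. A source vector $s^*$ is *recovered* if it is the unique solution of

$$(P_1)\qquad \min\|s\|_1,\quad\text{s. t. } As=As^*.$$

Let the entries of $A$ be independent with a common distribution $\mu$ that is symmetric about zero. Write $P_\mu(n,m,l)$ for the probability that a given vector with $l$ nonzero entries is recovered. As in [1, Theorem 4], this does not depend on the vector. We therefore take its first $l$ entries to be $1$ and the others to be $0$. Define

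$$n^*(m,l)=\min\Big\{n:\ \sup_\mu P_\mu(n,m,l)\ge\tfrac12\Big\}.$$

Our main result is

$$n^*(m,l)=(1+o(1))\,\frac{l\log(m/l)}{\kappa_l}\qquad\text{as } m/l\to\infty, \tag{1}$$

uniformly in $l\ge1$, where $\kappa_l$ is defined in (3). All logarithms are natural.

Section II collects the tools and estimates $\kappa_l$. Section III establishes (1). Section IV gives the example on normalization, and Section V states what is left unresolved. The proofs are in the appendices.

## II. Preliminaries

We use four published results.

*Fact 1 [16, Theorem 4.30]:* Each of the following is equivalent to the recovery of $s^*$.

1. Every nonzero $x\in\ker A$ satisfies $\sum_{j\le l}x_j+\sum_{j>l}|x_j|>0$.
2. The columns $a_1,\dots,a_l$ are linearly independent, and some $y\in R^n$ satisfies $\langle y,a_j\rangle=1$ for $j\le l$ and $|\langle y,a_j\rangle|<1$ for $j>l$.

*Fact 2 (the $\varepsilon$-net theorem [17]):* Draw $M\ge\max(8/p,n+1)$ independent points from any distribution on $R^n$. The probability that some closed half-space of measure greater than $p$ contains none of them is at most

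$$2\Big(\frac{2eM}{n+1}\Big)^{n+1}2^{-pM/2}.$$

*Fact 3 [18, Corollary 3.3 and Proposition 3.10]:* Let $\mu$ be standard Gaussian and $\omega=(2l\log(m/l)+5l/4)^{1/2}$. If $n\ge\omega^2+1$, then

$$P_\mu(n,m,l)\ge1-\exp\big(-\tfrac12(n/\sqrt{n+1}-\omega)^2\big).$$

*Fact 4 (Gordon's comparison [19], in the form of [20, Theorem 3]):* Let the matrix $G$ and the vectors $g,g'$ have independent standard Gaussian entries. Let $x$ and $y$ range over compact sets, and let $\psi$ be continuous. For every real $c$,

$$P\Big(\min_x\max_y\,[\langle y,Gx\rangle+\psi(x,y)]<c\Big)\le 2P\Big(\min_x\max_y\,[\|x\|_2\langle g,y\rangle+\|y\|_2\langle g',x\rangle+\psi(x,y)]\le c\Big).$$

Next we define the constants in (1). Let $X_1,\dots,X_l$ be independent with a bounded symmetric distribution $\nu$. Put $\Lambda(t)=\log Ee^{tX_1}$ and

$$W=\sup_{t\in R}\Big[t\sum_{j=1}^lX_j-l\Lambda(t)\Big]. \tag{2}$$

Thus $W/l$ is the Cramér transform of $\nu$ evaluated at the sample mean. Set

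$$\kappa_l(\nu)=EW,\qquad \kappa_l=\sup_\nu\kappa_l(\nu), \tag{3}$$

where $\nu$ ranges over all bounded symmetric distributions.

Let $\beta_l$ be the value of $\kappa_l(\nu)$ for the binary distribution on $\{-1,1\}$. Then $\beta_l=l\,EI(\bar\sigma)$, where $\bar\sigma$ is the mean of $l$ independent fair signs and

$$I(x)=\sup_t\,[tx-\log\cosh t]=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad |x|\le1. \tag{4}$$

Up to the base of the logarithm, $\beta_l/l$ is the exponent found in [15].

*Theorem 1:* For every $l\ge1$,

$$\frac12<\beta_l+2^{1-l}\le\kappa_l\le\min\Big(1+\log2,\ \frac12+\frac5l\Big).$$

In particular, $\kappa_1=1+\log2$. Moreover,

$$\kappa_l=\frac12+\frac1{4l}+o\Big(\frac1l\Big)\qquad\text{as } l\to\infty.$$

Appendix I contains the proof.

## III. Recoverability Under an Arbitrary Symmetric Distribution

By Fact 1, recovery requires a closed half-space that contains the $l$ active columns and no other column. By Fact 2, this half-space must have small measure. We will show that a half-space of small measure is unlikely to contain all the active columns.

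A small tail probability need not be explained by a Chernoff bound, especially when no moments exist. The next lemma shows that it is explained by one after a very small amount of probability has been removed.

*Lemma 1:* Let $0<\gamma\le1/5$ and $\gamma^2L\ge2$. Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables with $P(\sum_i\xi_i\ge1)\le e^{-L}$. Then there are $\theta>0$ and $T_1,\dots,T_n>0$ such that

$$\sum_iP(|\xi_i|>T_i)\le2Le^{-\gamma^2L} \tag{5}$$

and

$$\theta-\sum_i\log E\cosh\big(\theta\xi_i1_{\{|\xi_i|\le T_i\}}\big)\ge(1-5\gamma)L. \tag{6}$$

The lemma is proved in Appendix II. Truncated moment generating functions have been used to approximate tails before, notably by Hahn and Klass [21]. The use of $\varepsilon$-nets for random polytopes is also known; see, e.g., [22].

The truncation in Lemma 1 depends on the half-space. However, (5) leaves so few essentially different truncations that we can treat all of them together.

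*Proposition 1:* For every $\varepsilon\in(0,1)$ there are $c>0$ and $L_0$, depending only on $\varepsilon$, with the following property. Let $\mu$ be symmetric, $L\ge L_0$, and $\kappa_ln\le(1-\varepsilon)lL$. With probability at least $1-e^{-clL}$, every half-space $\{a:\langle y,a\rangle\ge1\}$ containing $a_1,\dots,a_l$ has $\mu^{\otimes n}$-measure greater than $e^{-L}$.

Appendix III proves the proposition. We can now state the main theorem.

*Theorem 2:* For every $\varepsilon\in(0,1)$ there are $c>0$ and $R_0$, depending only on $\varepsilon$, such that the following hold for all $l\ge1$ and $m\ge R_0l$.

1. If $n\le(1-\varepsilon)\,l\log(m/l)/\kappa_l$, then every symmetric distribution $\mu$ satisfies
$$P_\mu(n,m,l)\le(m/l)^{-cl}.$$
2. If $n\ge(1+\varepsilon)\,l\log(m/l)/\kappa_l$, then $P_\mu(n,m,l)\ge1-\varepsilon$ for some symmetric $\mu$ depending only on $l$ and $\varepsilon$.

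The proof is in Appendix IV, and (1) follows at once.

*Remarks 1:*

1. When $l$ and $m/l$ both tend to infinity, Theorems 1 and 2 give $n^*(m,l)\sim2l\log(m/l)$. The Gaussian distribution is then optimal to first order. The competitors include sparse, heavy-tailed, and dimension-dependent distributions.
2. For fixed $l$, the Gaussian constant $1/2$ and the binary constant $\beta_l$ are both strictly smaller than $\kappa_l$. With one active source, $n$ sensors can serve $(2e+o(1))^n$ sources, and no symmetric distribution serves more.
3. Part 1 remains true if each row of $A$ has its own symmetric distribution. Appendix III is written in this generality.
4. The fixed-matrix probability in [1, Eq. (7)] is the fraction of sign vectors recovered by $A$, and its mean is $P_\mu(n,m,l)$. In part 1, Markov's inequality bounds this fraction by $(m/l)^{-cl/2}$ outside a set of matrices of probability at most $(m/l)^{-cl/2}$.

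## IV. An Example With Normalized Columns

In BSS, the columns of $A$ can be identified only up to scale, so they are usually given unit Euclidean length. Let $\tilde P_\mu(n,m,l)$ be the recovery probability for the matrix with columns $a_j/\|a_j\|_2$.

*Example 1:* Let $\mu_l$ be the distribution of

$$b+\frac{\tau}{\sqrt l}\,g,\qquad \tau=10^{-4}, \tag{7}$$

where $b$ and $g$ are independent, $g$ is standard Gaussian, and

$$P(b=1)=P(b=-1)=\frac1{2l},\qquad P(b=0)=1-\frac1l.$$

This distribution is symmetric, has mean zero, and has a smooth density.

*Theorem 3:* There are absolute constants $l_0,R_0,C$ such that, if $l\ge l_0$, $m\ge R_0l$, and $n\ge1.97\,l\log(m/l)$, then

$$\tilde P_{\mu_l}(n,m,l)\ge1-C/n.$$

Appendix V gives the proof.

For large $l$ and $m/l$, Theorem 2 shows that every unnormalized symmetric distribution fails whenever $n\le1.98\,l\log(m/l)$. Hence, for $n=\lceil1.97\,l\log(m/l)\rceil$,

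$$\sup_\mu P_\mu(n,m,l)\le(m/l)^{-cl},\qquad \tilde P_{\mu_l}(n,m,l)\ge1-C/n. \tag{8}$$

Contrary to [1, Remark 3], normalization can therefore raise the recovery probability of the same matrix from nearly zero to nearly one. In (8), we may also fix a sufficiently small ratio $l/m$ and let $m\to\infty$. The normalized matrix then succeeds strictly beyond the Donoho–Tanner curve.

*Remark 2:* The idea behind the example is that inactive columns with unusually many large entries are the most likely to defeat the active ones. Normalization penalizes these columns. A similar gain from nearly constant column weights is known in group testing [23]. The constants in our proof are very large, and no gain at practical sizes is claimed.

## V. Concluding Remarks

For very sparse sources, (1) gives the best number of sensors obtainable from independent, identically distributed, symmetric mixing coefficients. With many active sources, the choice of distribution cannot improve the Gaussian leading constant. With a fixed number of active sources, it can. The mild dependence created by normalizing the columns is already enough to break the bound.

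Three questions are not settled here. The first is the exact value of $\kappa_l$ for $l\ge2$, which may equal $\beta_l+2^{1-l}$. The second is the exact optimum over symmetric distributions at a fixed ratio $l/m$, since our bound is sharp only as this ratio tends to zero. The third is the optimum after normalization, for which Theorem 3 gives only an upper bound on the number of sensors.

## Appendix I
## Proof of Theorem 1

*Tail of $W$.* Let $\bar X$ be the sample mean and $\Lambda^*$ the Cramér transform. For $w>0$, the set $\{x>0:l\Lambda^*(x)\ge w\}$ is a half-line. Chernoff's inequality gives $P(\bar X\ge x)\le e^{-w}$ at each of its points. By symmetry,

$$P(W\ge w)\le2e^{-w},\qquad EW^k\le2\,k!. \tag{9}$$

Integrating $\min(1,2e^{-w})$ gives $\kappa_l\le1+\log2$.

*Lower bound.* The first two terms of (4) give

$$\beta_l\ge\frac12+\frac{3l-2}{12l^2}. \tag{10}$$

Let $X_j=\sigma_j(1-\gamma^{k_j})$, where the $\sigma_j$ are fair signs and the $k_j$ are uniform on $\{1,\dots,N\}$, all independent. Fix their values and let $\gamma\downarrow0$. Taking limits in (2) for each fixed $t$ gives $\liminf W\ge lI(\bar\sigma)$.

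If all the signs are positive, put $k=\min_jk_j$ and $V=(N-k+1)/N$, and use $t=\gamma^{1/2-k}$. Then $t\sum_jX_j-lt\to0$ and $e^{\Lambda(t)-t}\to V/2$. Since $I(1)=\log 2$, we obtain

$$\liminf W\ge lI(1)-l\log V.$$

The same holds if all the signs are negative. As $N\to\infty$, $V$ converges in distribution to the maximum of $l$ uniform variables on $(0,1)$. Hence $-l\log V$ converges to an exponential variable of mean one. Fatou's lemma gives $\kappa_l\ge\beta_l+2^{1-l}$.

*Upper bound.* The distribution concentrated at zero has $W=0$. Otherwise, rescale so that $EX_1^2=1$, which does not change $W$. All even moments are then at least one, so $\Lambda(t)\ge\log\cosh t$. Write $x=\bar X$ and $w=W/l$. We claim that

$$w\le x^2/2+w^2/3+w^3.$$

This is immediate if $x^2\ge2w$. It holds for $|x|>1$ because $w-w^3\le1/2$. In the remaining case, it follows from $w\le I(x)\le x^2/2+x^4/12+x^6/8$ and $x^2<2w$.

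With $Z=\sqrt l\,\bar X$, the claim reads

$$W\le\frac{Z^2}2+\frac{W^2}{3l}+\frac{W^3}{l^2}. \tag{11}$$

By (9), $\kappa_l\le1/2+4/(3l)+12/l^2$. This is at most $1/2+5/l$ for $l\ge4$. For $l\le3$, use $\kappa_l\le1+\log2$.

*Second-order term.* For each $l$, choose a distribution of unit variance with $EW\ge\max(1/2,\kappa_l-l^{-2})$. The variable $W-Z^2/2$ has nonnegative mean, and by (11) its positive part has mean $O(1/l)$. Therefore

$$E|W-Z^2/2|\to0. \tag{12}$$

We show that $EX_1^4/l\to0$. Otherwise $EX_1^4\ge bl$ along a subsequence, for some $b>0$. Put $\psi(u)=u^2/2+bu^4/24$. Then

$$l\Lambda(u/\sqrt l)\ge l\log(1+\psi(u)/l),$$

and the right side tends to $\psi(u)$ uniformly on bounded intervals. If $|Z|\le10$ and $l$ is large, convexity restricts the supremum in $W=\sup_u[uZ-l\Lambda(u/\sqrt l)]$ to $|u|\le30$. Thus $W\le\psi^*(Z)+o(1)$ on this event, where $\psi^*$ is the Legendre transform of $\psi$.

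The function $z^2/2-\psi^*(z)$ has a positive minimum on $1/2\le|z|\le10$. The Paley–Zygmund inequality and (9) give $P(W\ge1/4)\ge1/64$. By (12) and Chebyshev's inequality,

$$P(1/2\le|Z|\le10)\ge1/64-1/100-o(1).$$

These facts contradict (12).

Consequently $EZ^4=3(1-1/l)+EX_1^4/l\to3$. For each $T>0$,

$$EW^2\le E\min(W,T)^2+\frac{12}T\le\frac{EZ^4}4+2T\,E|W-Z^2/2|+\frac{12}T.$$

Hence $\limsup EW^2\le3/4$. Taking expectations in (11) gives $\kappa_l\le1/2+1/(4l)+o(1/l)$, and (10) gives the matching lower bound. □

## Appendix II
## Proof of Lemma 1

We use an exponential change of measure with capped densities. Put $K=e^{\gamma^2L}\ge e^2$. For $\theta\ge0$, define $\lambda_i=\lambda_i(\theta)$ by

$$Ef_i=1,\qquad f_i=\min(K,e^{\theta\xi_i-\lambda_i}).$$

This expectation is jointly continuous in $(\theta,\lambda_i)$. As $\lambda_i$ increases, it decreases from $K$ to $0$, strictly wherever it is below $K$. Hence $\lambda_i(\theta)$ exists, is unique, and is continuous. The function

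$$D(\theta)=\sum_iEf_i\log f_i=\sum_iE(f_i\log f_i-f_i+1)$$

is continuous and nonnegative, with $D(0)=0$.

For $0<x\le K$,

$$x\log^2x\le(2+\log K)(x\log x-x+1). \tag{13}$$

To check this, put $u=\log x$ and divide by $x$. For $u\le0$, use $e^{-u}-1+u\ge u^2/2$. For $u\ge0$, use $e^{-u}-1+u\ge u^2/(u+2)$, which is equivalent to $\tanh(u/2)\le u/2$.

Choose $r\in(0,1)$ with $P(\sum_i\xi_i\ge r)\le2e^{-L}$. Consider any $\theta$ with $D=D(\theta)\le(1-3\gamma)L$. Let $Q$ have density $\prod_if_i=e^H$ with respect to $P$. The $\xi_i$ remain independent under $Q$, so $E_QH=D$, and (13) gives $\operatorname{Var}_QH\le2\gamma^2L^2$.

By Chebyshev's inequality, $Q(|H-D|\le2\gamma L)\ge1/2$. Hence

$$P(|H-D|\le2\gamma L)\ge\tfrac12e^{-D-2\gamma L}\ge\tfrac12e^{\gamma L}e^{-L}>2e^{-L}.$$

Some outcome therefore has both $H\ge D-2\gamma L$ and $\sum_i\xi_i<r$. Since $H\le\theta\sum_i\xi_i-\sum_i\lambda_i$, we obtain

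$$\theta-\sum_i\lambda_i\ge(1-r)\theta+D(\theta)-2\gamma L. \tag{14}$$

If $D$ attains the value $(1-3\gamma)L$, choose such a $\theta$. Otherwise (14) holds for all $\theta$, and we choose $\theta$ large. In both cases,

$$\theta>0,\qquad D(\theta)\le L,\qquad \theta-\sum_i\lambda_i\ge(1-5\gamma)L. \tag{15}$$

Symmetry and $K\ge2$ give $E\min(K,e^{\theta\xi_i})\ge1$, so $\lambda_i\ge0$. Put $T_i=(\lambda_i+\log K)/\theta>0$. On $\{\xi_i>T_i\}$ we have $f_i=K$, and $K\log K-K+1\ge K$. Thus $K\sum_iP(\xi_i>T_i)\le D(\theta)\le L$, which gives (5).

Finally, symmetry and $e^{\theta T_i}\ge2$ give

$$\begin{aligned}e^{\lambda_i}=Ee^{\theta\min(\xi_i,T_i)}&\ge E\big[\cosh(\theta\xi_i)1_{\{|\xi_i|\le T_i\}}\big]+\tfrac12e^{\theta T_i}P(|\xi_i|>T_i)\\&\ge E\cosh\big(\theta\xi_i1_{\{|\xi_i|\le T_i\}}\big).\end{aligned}$$

Together with (15), this proves (6). □

## Appendix III
## Proof of Proposition 1

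Put $\gamma=\varepsilon/30$, $\eta=e^{-\gamma^2L/2}$, and $u=2L\eta$. Throughout, $L$ is sufficiently large in terms of $\varepsilon$ alone. Since $\kappa_l\ge1/2$, we have $n\le2lL$.

Represent the entries as $a_{ij}=\sigma_{ij}F_i(U_{ij})$. Here $F_i:(0,1)\to[0,\infty)$ is nonincreasing, the $\sigma_{ij}$ are fair signs, and the $U_{ij}$ are uniform on $(0,1)$, all independent.

*A finite family of truncations.* Let $\mathcal Q$ consist of the vectors $q$ with $q_i=(k_i+1)\eta/n$, where the $k_i$ are nonnegative integers and $\sum_ik_i\le un$. For large $L$,

$$\sum_iq_i\le2\eta<1,\qquad \log|\mathcal Q|=\log\binom{n+\lfloor un\rfloor}{n}\le nu\log(e+e/u)\le l.$$

For $q\in\mathcal Q$, put $a^q_{ij}=a_{ij}1_{\{U_{ij}>q_i\}}$. This variable is bounded and symmetric. Denote its logarithmic moment generating function by $\Lambda_i^q$. Call column $j$ *$q$-good* if $U_{ij}>q_i$ for all $i$.

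*First exceptional event.* Let $\mathcal E_1$ be the event that, for some $q\in\mathcal Q$, more than $\gamma l$ of the first $l$ columns are not $q$-good. The columns are independent, so

$$P(\mathcal E_1)\le e^l2^l(2\eta)^{\gamma l}\le e^{-\gamma^3lL/4}.$$

*Second exceptional event.* For $J\subseteq\{1,\dots,l\}$ with $|J|\ge(1-\gamma)l$, define

$$W_i^{q,J}=\sup_t\Big[t\sum_{j\in J}a^q_{ij}-|J|\Lambda_i^q(t)\Big].$$

Let $\mathcal E_2$ be the event that $\sum_iW_i^{q,J}\ge(1-6\gamma)lL$ for some such $J$ and some $q\in\mathcal Q$.

Fix $q$ and $J$. If $\gamma l<1$, then $|J|=l$. Otherwise $|J|\ge1/(2\gamma)$. In both cases, Theorem 1 gives $\kappa_{|J|}\le\kappa_l+10\gamma$. Therefore

$$\sum_iEW_i^{q,J}\le(1-\varepsilon+20\gamma)lL=(1-10\gamma)lL.$$

The variables $W_i^{q,J}$ are independent in $i$. By (9), each satisfies $Ee^{sW}\le\exp(sEW+4s^2)$ for $0\le s\le1/2$. With $s=\gamma/4$, Markov's inequality and a union bound give

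$$P(\mathcal E_2)\le e^l2^l\exp(-4s\gamma lL+8s^2lL)\le e^{-\gamma^2lL/4}.$$

*Conclusion.* Suppose that neither event occurs, but some half-space $\{a:\langle y,a\rangle\ge1\}$ of measure at most $e^{-L}$ contains $a_1,\dots,a_l$. Fix this $y$. Apply Lemma 1 to $\xi_i=y_i\sigma_iF_i(U_i)$, with fresh independent variables $\sigma_i$ and $U_i$.

Put $p_i=P(|\xi_i|>T_i)$ and $k_i=\lfloor np_i/\eta\rfloor$. By (5), these integers define a vector $q\in\mathcal Q$ with $q_i>p_i$. Since $F_i$ is nonincreasing, $U_i>q_i$ implies $|\xi_i|\le T_i$. Hence (6) gives

$$\theta-\sum_i\Lambda_i^q(\theta y_i)\ge(1-5\gamma)L.$$

Let $J$ be the set of $q$-good columns among the first $l$. Then $|J|\ge(1-\gamma)l$, and truncation leaves these columns unchanged. Taking $t=\theta y_i$ in each $W_i^{q,J}$, we obtain

$$\sum_iW_i^{q,J}\ge\sum_{j\in J}\Big[\theta\langle y,a_j\rangle-\sum_i\Lambda_i^q(\theta y_i)\Big]\ge(1-\gamma)(1-5\gamma)lL\ge(1-6\gamma)lL.$$

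Thus $\mathcal E_2$ occurs, a contradiction. □

## Appendix IV
## Proof of Theorem 2

*Part 1.* Put $L_1=\log(m/l)$ and $L=(1-\varepsilon/2)L_1$. Then $\kappa_ln\le(1-\varepsilon/2)lL$, so Proposition 1 applies with $\varepsilon/2$.

If $s^*$ is recovered, Fact 1 gives a half-space $\{a:\langle y,a\rangle\ge1\}$ containing the first $l$ columns and none of the others. Outside an event of probability $e^{-clL}$, its measure exceeds $p=e^{-L}$.

Apply Fact 2 to the other $M=m-l$ columns. For large $R_0$, we have $n+1\le3lL_1\le M$ and $pM\ge\frac12le^{\varepsilon L_1/2}\ge8$. The probability that these columns miss some half-space of measure greater than $p$ is at most

$$2\exp\Big(3lL_1^2-\frac{\log2}4\,le^{\varepsilon L_1/2}\Big)\le e^{-lL_1}.$$

Adding the two probabilities and decreasing $c$ proves part 1.

*Part 2.* By Theorem 1, there is an $l_1(\varepsilon)$ such that $(1+\varepsilon)/\kappa_l\ge2+\varepsilon$ for $l\ge l_1$. Fact 3 handles all these $l$ with one value of $R_0$.

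For each of the finitely many remaining $l$, choose a bounded symmetric $\nu$ and a number $r$ with

$$\frac{\kappa_l}{(1+\varepsilon)l}<r<\frac{\kappa_l(\nu)}l.$$

As $m/l\to\infty$, the hypothesis forces $n\to\infty$ and eventually $m\le e^{rn}$. It suffices to show that $P_\nu(n,m,l)\to1$ under these two conditions.

By monotone convergence, there is a $T$ such that

$$E\max_{|t|\le T}\,[t\bar X-\Lambda(t)]>r.$$

Let $\varphi(\bar X)$ be the maximizer, and put $\rho=E[\bar X\varphi(\bar X)]$ and $\lambda=E\Lambda(\varphi(\bar X))\ge0$. Then $\rho-\lambda>r$.

Let $A_S=[a_1,\dots,a_l]$ and $u_i=\varphi(l^{-1}\sum_{j\le l}a_{ij})$. Exchangeability and the law of large numbers give, in probability,

$$n^{-1}A_S^Tu\to\rho\mathbf 1,\qquad n^{-1}A_S^TA_S\to(EX_1^2)\,\mathrm{Id}.$$

With probability tending to one, $A_S$ has full column rank, and we may define

$$y=u+A_S(A_S^TA_S)^{-1}(\rho n\mathbf 1-A_S^Tu).$$

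Then $A_S^Ty=\rho n\mathbf 1$. Since the entries of $A_S$ are bounded, $\|y-u\|_\infty\to0$ in probability. Hence $n^{-1}\sum_i\Lambda(y_i)\to\lambda$. Conditionally on $A_S$, Chernoff's inequality gives

$$P\Big(\max_{j>l}|\langle y,a_j\rangle|\ge\rho n\Big)\le2\exp\Big(rn-\rho n+\sum_i\Lambda(y_i)\Big),$$

which tends to zero in probability. Fact 1, applied to $y/(\rho n)$, completes the proof. □

## Appendix V
## Proof of Theorem 3

Write $A=B+(\tau/\sqrt l)G$ according to (7). Let $b_j$ and $G_j$ be the columns of $B$ and $G$, and let $D_j$ be the number of nonzero entries of $b_j$. Put $d=n/l$ and $\delta=\tau^2$. The hypothesis gives

$$m\le le^{d/1.97}\le le^{0.508d}. \tag{16}$$

By the choice of $l_0$ and $R_0$, we may assume that $l$ and $d$ exceed any required absolute constant. We call an event *likely* if its probability is at least $1-C/n$ for an absolute constant $C$.

*Step 1: Numerical estimates.* Define an odd function $\phi$ on the integers by

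$$\phi(1)=\log4,\qquad\phi(2)=\log7,\qquad\phi(k)=\log10\quad(k\ge3).$$

Let $Z_i=\sum_{j\le l}b_{ij}$ and $\alpha=E[Z_i\phi(Z_i)]$. We have $EZ_i^2=1$. As $l\to\infty$, $Z_i$ converges in distribution to the difference of two independent Poisson variables of mean $1/2$. This limit takes each of the values $\pm k$ with probability

$$p_k=e^{-1}\sum_{j\ge0}\frac{2^{-2j-k}}{j!\,(j+k)!}.$$

To six decimals, $p_0,p_1,p_2,p_3$ are $0.465760$, $0.207910$, $0.049939$, $0.008155$. Using $2kp_k=p_{k-1}-p_{k+1}$, we obtain

$$\alpha\to2p_1\log4+4p_2\log7+(p_2+p_3)\log10=1.0989\ldots,$$

$$E\cosh\phi(Z_i)\to p_0+\tfrac{17}4p_1+\tfrac{50}7p_2+\tfrac{101}{20}(1-p_0-2p_1-2p_2)=1.7997\ldots.$$

Hence, for large $l$,

$$1.098\le(1-\delta)\alpha\le\alpha\le1.1,\qquad \cosh(0.01)\,E\cosh\phi(Z_i)\le1.7999. \tag{17}$$

We also need the inequality

$$J(s):=1+1.098s-(1+\log1.8)s^2+2s^2\log s\ge0.509\qquad(s\ge0). \tag{18}$$

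For $s\le1$, the bound $s\log s\ge s-1$ gives $J(s)\ge1-0.902s+(1-\log1.8)s^2$. This quadratic decreases on $[0,1]$ to $J(1)>0.5102$. For $s\ge1$, we have $J''(s)>2.8$ and $|J'(1)|<0.078$. Thus $J(s)\ge0.5102-0.078^2/5.6>0.509$.

*Step 2: Column lengths.* Put $v_j=(D_j/d+\tau^2)^{1/2}$. Given $B$, write $\langle b_j,G_j\rangle=\sqrt{D_j}\,N_j$ with $N_j$ standard Gaussian. Expanding the square gives

$$\Big|\frac{\|a_j\|_2^2}{dv_j^2}-1\Big|\le\frac{|N_j|}{\sqrt n}+\Big|\frac{\|G_j\|_2^2}n-1\Big|.$$

The right side exceeds $\delta$ with probability at most $4e^{-cn}$, for an absolute $c>0$. Since $m\le ne^{n/l}$ and $l$ is large, it is likely that $\|a_j\|_2/(\sqrt d\,v_j)\in[1-\delta,1+\delta]$ for all $j$.

The null vectors of the normalized matrix are $(\|a_j\|_2x_j)_j$ with $x\in\ker A$. By Fact 1, it is therefore enough to show that the following is likely:

$$h(x):=\sum_{j\le l}v_j(x_j-\delta|x_j|)+(1-\delta)\sum_{j>l}v_j|x_j|>0\quad\text{for all } x\in\ker A\setminus\{0\}. \tag{19}$$

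*Step 3: Gaussian comparison.* Condition (19) holds if

$$\min_{\|x\|_2=1}\ \max_{\|y\|_\infty\le3}\,[\alpha d\,h(x)-\langle y,Ax\rangle]\ge1.$$

Apply Fact 4 conditionally on $B$, which determines $h$. It remains to show that $\Phi>1$ is likely, where

$$\Phi=\min_{\|x\|_2=1}\ \max_{\|y\|_\infty\le3}\Big[\alpha d\,h(x)-\langle y,Bx\rangle+\frac\tau{\sqrt l}\big(\langle g,y\rangle+\|y\|_2\langle g',x\rangle\big)\Big].$$

Choose the admissible vector $y_i=\phi(Z_i)+0.01\operatorname{sign}(g_i)$. By Chebyshev's inequality and (17), it is likely that

$$\langle g,y\rangle\ge\frac n{200},\qquad \frac1n\sum_i\cosh y_i\le1.8\Big(1-\frac1l\Big). \tag{20}$$

Put $z_j=\langle y,b_j\rangle-(\tau/\sqrt l)\|y\|_2\,g'_j$ and

$$r_j=\begin{cases}|z_j-\alpha dv_j|+\delta\alpha dv_j,&j\le l,\\ \max\big(0,\ |z_j|-(1-\delta)\alpha dv_j\big),&j>l.\end{cases}$$

For every unit vector $x$, we have $\alpha d\,h(x)-\langle z,x\rangle\ge-\sum_jr_j|x_j|\ge-\|r\|_2$. Since $n/\sqrt l=\sqrt{nd}$ and $\tau/200=50\delta$, (20) implies

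$$\Phi\ge50\delta\sqrt{nd}-\|r\|_2. \tag{21}$$

*Step 4: Active columns.* From $|v_j-1|\le|D_j/d-1|+\delta$ and $\|y\|_2\le3\sqrt n$, we get

$$r_j\le|\langle y,b_j\rangle-\alpha d|+2|D_j-d|+3\tau\sqrt d\,|g'_j|+3\delta d\qquad(j\le l). \tag{22}$$

Let $Y_i\in R^l$ be either $(y_ib_{ij})_{j\le l}$ or $(b_{ij}^2)_{j\le l}$. In each case these vectors are independent and identically distributed, with $|Y_{ij}|\le3|b_{ij}|$. The coordinates of $\sum_iY_i$ have mean $\alpha d$ in the first case and $d$ in the second. Also,

$$E\|Y_1\|_2^2\le9,\qquad E\|Y_1\|_2^4\le C,\qquad \|\operatorname{Cov}Y_1\|_F^2\le\|EY_1Y_1^T\|_F^2\le162/l.$$

Thus $V=\|\sum_i(Y_i-EY_i)\|_2^2$ satisfies $EV\le9n$ and

$$\operatorname{Var}V=n\operatorname{Var}\big(\|Y_1-EY_1\|_2^2\big)+2n(n-1)\|\operatorname{Cov}Y_1\|_F^2\le Cnd.$$

For large $d$, Chebyshev's inequality shows that $V\le\delta^2nd$ is likely in both cases. It also shows that $\sum_{j\le l}(g'_j)^2\le\delta n/9$ is likely. On these events, (22) gives

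$$\Big(\sum_{j\le l}r_j^2\Big)^{1/2}\le7\delta\sqrt{nd}. \tag{23}$$

*Step 5: Inactive columns.* Condition on $g$ and $b_1,\dots,b_l$, and assume (20). The variables $r_j$, $j>l$, are then independent and identically distributed. Summing over the possible supports of $b_j$ gives

$$E\big[e^{\pm\langle y,b_j\rangle}1_{\{D_j=k\}}\big]\le\Big(1-\frac1l\Big)^{n-k}\frac{(\sum_i\cosh y_i)^k}{l^k\,k!}\le e^{-d}\frac{(1.8d)^k}{k!}.$$

By (17), $(1-\delta)\alpha dv_j\ge1.098\sqrt{dD_j}$. Including the Gaussian term, we obtain

$$Ee^{|z_j|-(1-\delta)\alpha dv_j}\le2e^{9\delta d/2}\sum_{k\ge0}e^{-d-1.098\sqrt{dk}}\,\frac{(1.8d)^k}{k!}.$$

Since $k!\ge(k/e)^k$, the $k$th term of the sum is at most $e^{-dJ(\sqrt{k/d})}$, which is at most $e^{-0.509d}$ by (18). For $k\ge10d$, it is also at most $e^{-d}2^{-k}$. For large $d$, the expectation is therefore at most

$$2(10d+3)e^{9\delta d/2-0.509d}\le e^{-0.508d}.$$

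Use $\max(0,t)^k\le k!\,e^t$ and (16). This gives $\sum_{j>l}Er_j^2\le2l$ and $\sum_{j>l}Er_j^4\le24l$. By Chebyshev's inequality, it is likely that

$$\sum_{j>l}r_j^2\le\delta^2nd. \tag{24}$$

Combining (21), (23), and (24), we find that $\Phi\ge42\delta\sqrt{nd}>1$ is likely. □

## References

[1] Y. Li, S.-I. Amari, A. Cichocki, and C. Guan, "Probability estimation for recoverability analysis of blind source separation based on sparse representation," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[2] P. Bofill and M. Zibulevsky, "Underdetermined blind source separation using sparse representations," *Signal Process.*, vol. 81, pp. 2353–2362, 2001.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, pp. 1–53, 2009.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, pp. 224–294, 2014.

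[5] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, pp. 753–822, 2015.

[6] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, pp. 337–446, 2018.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[8] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, pp. 881–904, 2017.

[9] S. Mendelson, "Column normalization of a random measurement matrix," arXiv:1702.06278.

[10] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, vol. 36, pp. 273–281, 2006.

[11] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010.

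[12] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures Algorithms*, vol. 3, pp. 91–106, 1992.

[13] D. Gatzouras and A. Giannopoulos, "Threshold for the volume spanned by random points with independent coordinates," *Israel J. Math.*, vol. 169, pp. 125–153, 2009.

[14] M. Pafis, "Threshold for the expected measure of the convex hull of random points with independent coordinates," arXiv:2303.02465.

[15] V. Kaibel, "Low-dimensional faces of random 0/1-polytopes," arXiv:math/0311393.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.

[18] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

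[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988, pp. 84–106.

[20] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. Conf. Learning Theory*, 2015.

[21] M. G. Hahn and M. J. Klass, "Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound," *Ann. Probab.*, vol. 25, 1997.

[22] M. Pafis and N. Tziotziou, "On the deterministic interior body of random polytopes," arXiv:2508.15261.

[23] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, vol. 65, pp. 707–723, 2019.
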